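# Crowdfunding without a Grid: A Tight $\log^{3/2}\kappa/\kappa$ Worst-Case Loss for Monotone Donors

Claude

*Autonomous unpublished manuscript*

**Abstract.**

An all-or-nothing crowdfunding platform that knows its donors can steer large gifts to large shortfalls and small gifts to small ones. The model of Aminian and Niazadeh (2026) rules this out, because gifts there do not depend on the giver. We study platforms on which goals and gifts are real numbers, donor types range over an arbitrary space, and both choices and gifts may depend on the donor and on the project's progress. Arrivals are Poisson with known laws. Projects fall into finitely many categories, each with a value and a hard deadline, and a donor sees at most one project per category. We assume that donors are *monotone*: being closer to its goal never hurts a project.

We determine the worst-case loss against the fluid benchmark up to an absolute constant. Let $\kappa$ be a category's expected number of projects per deadline, and suppose its goals are at most $G$ minimum gifts. Our online policy loses $O(G\log^{3/2}\kappa)$ of these projects per deadline, whatever the distributions. For large $\kappa$ and $3\le G\le\sqrt\kappa$, some instance forces this loss on every policy, even a clairvoyant one. The optimal worst-case competitive ratio in a large market is thus $1-\Theta(\log^{3/2}\kappa/\kappa)$ for fixed $G\ge3$.

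When each donor's amount is known in advance and choices depend only on categories, the factor $G$ disappears. Some online policy then loses $O(\log^{3/2}N)$ projects per category per deadline, where $N$ is the expected number of donors per deadline. This holds for every distribution of goals and amounts, and it is again tight.

**Key words:** crowdfunding platforms; online resource allocation; hard deadlines; stochastic bin covering; up-right matching; discrepancy

## 1. Introduction

On a donation platform such as DonorsChoose, a request is funded only if it collects its whole goal before a deadline. The platform decides which requests each donor sees. Aminian and Niazadeh (2026) model this decision and give a policy, Curate-Share, that earns a $1-\tilde O(1/\kappa)$ fraction of a fluid upper bound as the market grows by a factor $\kappa$. They also show that a loss of order $1/\kappa$ can be unavoidable, and ask whether their logarithmic factors are needed.

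Their analysis assumes that the size of a gift does not depend on who gives it, a restriction they describe as structural. It also assumes that donors choose without regard to progress, although contributions are known to accelerate near the goal (Kim et al. 2020).

The first restriction hides a first-order gain. Suppose every goal is \$300 and gifts are uniform between \$100 and \$200. Filling projects one at a time takes 2.5 gifts per project. A platform that can predict the amounts can pair \$130 with \$170, and needs only two. To do so it must keep partly funded projects waiting for the right donor while their deadlines run. This leads to three questions:

- *How much of the gain from targeting survives hard deadlines?*
- *Can the guarantee be independent of the number of donor types and funding levels?*
- *What is the exact worst-case loss, logarithms included?*

### 1.1. Challenges

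With real-valued amounts, no two partly funded projects need be alike, however large the market. Guarantees for finitely many types do not apply directly. For example, the regret bound of He et al. (2026) for dynamic matching grows at least linearly in the number of types.

The two obvious remedies point to a loss of about $\kappa^{-1/2}$. Rounding amounts into $m$ separate buckets costs about $1/m$, and leaves queues of size $\kappa/m$ that lose about $m/\kappa$. Alternatively, one can solve a fresh batch within each deadline, in the manner of stochastic bin packing. The bound of Rhee and Talagrand (1993) for a batch of $\kappa$ items is an additive $O(\sqrt\kappa\log^{3/4}\kappa)$. To approach $1/\kappa$, a policy must offset surpluses against shortages across both amounts and time, without letting any single project wait too long.

### 1.2. Contributions and Results

*The model.* We allow arbitrary donor types and real-valued goals and gifts. Choices and gifts may depend on the donor and on progress, subject to monotonicity (Assumption 1). Values and deadlines are common within each of finitely many categories.

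*The guarantees.* All constants below are absolute.

(i) **A policy for all monotone donors (Theorem 1).** Suppose category $j$ has arrival rate $\lambda_j$, deadline $D_j$, and goals of at most $G_j$ minimum gifts. The *Ladder* policy implements any fluid plan while losing $O(G_j\log^{3/2}(2+\lambda_jD_j))$ projects of that category per deadline.

(ii) **A matching impossibility result (Theorem 2).** The exponent $3/2$ and the linear dependence on $G_j$ are both necessary, even for clairvoyant policies. The exponent is already forced by the \$300 example.

(iii) **Any number of gifts (Theorem 3).** Suppose amounts are known in advance and choices ignore progress. Then some online policy loses $O(\log^{3/2}(2+\bar\mu D_j))$ projects per deadline, where $\bar\mu$ is the total donor rate. No minimum gift or maximum goal is needed. This also gives a bound for stochastic bin covering with a bounded number of open bins (Corollary 2).

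Our hard instances use donor-dependent gifts. They show that a logarithmic factor is necessary once gifts may depend on the giver, and do not settle the question within the original model.

### 1.3. Sketch of the techniques

We give each project a *nominal* need that is at least its true need. A coupling makes the nominal events Poisson, with exactly the rates of the fluid plan, whatever the platform has done. The whole funding process then becomes one ordered matching problem, in which waiting requests must be served by offers of higher rank.

We solve this problem with a ladder of short first-in-first-out queues. A request climbs past full queues, and an offer descends past empty ones. The caps enforce the deadline. On every sample path, the ladder accepts as many requests as any offline rule with the same caps. The minimax grid matching theorem of Leighton and Shor (1989) supplies a good offline rule. It moves points by $\log^{3/4}$ in time and by $\log^{3/4}$ in rank, and the product of the two gives our exponent. Up-right matching has been used to analyze packing since Karp et al. (1984) and Shor (1986). The new steps are the capped ladder and the reduction from random, multi-step funding.

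For known amounts, a project can wait for all its gifts at once. The difficulty is then that it requests many gifts in a single batch. A fixed-point argument finds a few projects whose cancellation leaves enough spare gifts for all the others. A theorem of Banaszczyk (2012) then spreads the remaining batches evenly over time.

### 1.4. Managerial insights

Under our assumptions, fine targeting does not require each segment of donors to be thick. It suffices that each category be thick. Within a category, the platform should order projects by remaining need and let neighboring ranges cover for one another. It should also cap the number waiting in each range, and hand the excess to donors meant for slightly larger needs. These conclusions concern orders of growth. We have not optimized the constants or run a numerical study.

*Roadmap.* Section 2 gives the model and Section 3 the benchmark. Section 4 presents the policy and the matching bounds, and Section 5 treats known amounts. Further related work and the proofs are in Sections EC.1 and EC.2.

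## 2. Model

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. All sets, maps and kernels are Borel.

### 2.1. Primitives

*Projects.* Category $j\in\mathcal J=\{1,\dots,J\}$ has a value $w_j\ge0$ and a deadline $D_j>0$. The state of a project is its *need*, the amount still missing. Needs lie in a set $\mathcal R_j\subseteq[0,\infty)$ that contains $0$. Projects arrive with positive needs, their goals, as a Poisson process of intensity $dt\,\alpha_j(dr)$. The total rate is $\lambda_j<\infty$.

*Donors.* Donors have observable types $\theta$ in a standard Borel space. They arrive as a Poisson process of intensity $dt\,\mu(d\theta)$, with total rate $\bar\mu<\infty$. All arrival processes are independent.

*Choices.* A *slate* $(R,\mathbf r)$ shows one project, of need $r_j>0$, from each category $j$ in a set $R\subseteq\mathcal J$. A donor picks category $j\in R$ with probability $\varphi_\theta(j\mid R,\mathbf r)$, and otherwise leaves. This probability is zero for $j\notin R$.

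*Gifts.* If she picks a category-$j$ project of need $r$, its new need is drawn from a law $P_{j,\theta}(r,\cdot)$ on $\mathcal R_j\cap[0,r]$. The need may stay unchanged. We call a strict decrease a *gift*.

**Assumption 1 (Monotone donors).**

(a) Let $(R,\mathbf r)$ be a slate, let $A\subseteq R$, and take projects of needs $0<\hat r_j\le r_j$ for $j\in A$. For any numbers $0\le x_j\le\varphi_\theta(j\mid R,\mathbf r)$, the platform can show a random subset of these projects so that each $j\in A$ is picked with probability $x_j$.

(b) If $\hat r\le r$, then $P_{j,\theta}(\hat r,\cdot)$ is stochastically no larger than $P_{j,\theta}(r,\cdot)$.

**Assumption 2 (Minimum gift).** For an integer $G_j$, we have $\mathcal R_j\subseteq[0,G_j]$, and every gift either completes the project or is at least $1$.

**Remark 1 (Examples).** Assumption 1(a) holds for weakly substitutable choice among categories, by the sub-assortment sampling of Feng et al. (2024). It also holds for logit choice with attractions $v_j(\theta,r)$ that are nonincreasing in $r$. In that case the implementable vectors are those with $0\le x_j\le v_j(\theta,\hat r_j)(1-\sum_kx_k)$ (Gallego et al. 2015), and the vectors in (a) satisfy these inequalities.

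Assumption 1(b) holds if the donor gives $\min(B,r)$ for a random budget $B$ whose law depends arbitrarily on $(j,\theta)$. It still holds if she gives only when the need is below a personal threshold.

**Definition 1 (Known amounts).** An instance has *known amounts* if $\varphi_\theta(j\mid R,\mathbf r)$ does not depend on $\mathbf r$, and a donor who picks category $j$ gives $\min(b_j(\theta),r)$ for a known function $b_j$.

### 2.2. Dynamics, policies, and objective

A project is *live* while its need is positive and its age is at most $D_j$. It earns $w_j$ if its need reaches zero by that age. A policy shows each donor a slate of live projects. To reject or abandon a project is simply to stop showing it.

An *online* policy knows the primitives, the past, and the current donor's type. A *clairvoyant* policy also knows all future arrival times, goals and donor types. Neither sees a random choice or gift before it is drawn. Let $N_j(T)$ count the category-$j$ projects funded by time $T$. We write
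$$
S_j^\pi=\liminf_{T\to\infty}\frac{\mathbb E N_j(T)}T,\qquad J(\pi)=\limsup_{T\to\infty}\frac1T\sum_jw_j\,\mathbb E N_j(T).
$$
The *large-market scaling* multiplies $\mu$ and every $\alpha_j$ by $\kappa$.

## 3. The fluid benchmark

We extend the program of Aminian and Niazadeh from finitely many levels to measures. A *plan* assigns each donor type a distribution $\mathcal D_\theta$ over slates. It induces a rate of gifts from needs in $B$ to needs in $B'$:
$$
F_j(B\times B')=\int\mu(d\theta)\int\mathcal D_\theta(dR,d\mathbf r)\,\varphi_\theta(j\mid R,\mathbf r)\,\mathbf 1\{r_j\in B\}\,P_{j,\theta}\big(r_j,B'\cap[0,r_j)\big).
$$
This flow determines three quantities:

- The *match measure* $M_j$ is the first marginal of $F_j$.
- The *reach measure* $\Pi_j$ is $\alpha_j$ plus the second marginal of $F_j$, restricted to positive needs.
- The *success rate* $S_j$ is the mass of the second marginal at zero.

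The plan is *feasible* if $M_j\le\Pi_j$ for every $j$. Its *continuation probabilities* are then $c_j=dM_j/d\Pi_j\in[0,1]$. Let $\mathrm{OPT}$ be the supremum of $\sum_jw_jS_j$ over feasible plans. It is proportional to $\kappa$ under the large-market scaling.

**Proposition 1 (The benchmark is an upper bound).** *Every online or clairvoyant policy satisfies $J(\pi)\le\mathrm{OPT}$.*

**Example 1 (Pairing gifts).** There is one category, with value $1$, goal $3$ and arrival rate $\lambda$. Donors arrive at rate $2\lambda$, always pick the project shown, and have known amounts uniform on $[1,2]$. Show a new project to each donor with $b<3/2$, and a project of need $b$ to each donor with $b\ge3/2$. This plan is feasible and funds every project, so $\mathrm{OPT}=\lambda$.

**Remark 2 (Monotonicity cannot simply be dropped).** Let goals and donor types be uniform on $[1,2]$, with equal arrival rates. Suppose donor $\theta$ completes a project of need exactly $\theta$ and gives nothing otherwise. The fluid plan funds every project, while every policy almost surely funds none.

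## 4. The online algorithm: the Ladder

The policy has two modules. The ladder matches ranked requests to ranked offers within a time limit. Display keeps the ladder's input Poisson.

### 4.1. The ladder

*Offers* arrive as a Poisson process of rate $\nu$, with independent uniform ranks in $[0,1]$. *Requests* also have ranks. An arriving offer may be matched to a request of no higher rank that has waited at most $d$.

Fix an integer $\varrho\ge C_0\log^{3/4}(2+\nu d)$, where $C_0$ is a large absolute constant. Put
$$
m=\Big\lfloor\frac{\nu d}{24\varrho^2}\Big\rfloor,\qquad n=m\varrho.
$$
If $m<2$, the ladder matches nothing. Otherwise, call $n/\nu$ a *tick* and $n$ ticks an *epoch*. A request of rank $x$ belongs to cell $\lceil mx\rceil$, and an offer of rank $y$ belongs to cell $\lfloor my\rfloor$. There are first-in-first-out queues $1,\dots,m-1$, each of capacity $6\varrho^2$.

- **(L1)** A request of cell $i$ joins the lowest non-full queue of index at least $i$. If there is none, it is rejected.
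- **(L2)** An offer of cell $i$ removes the head of the highest nonempty queue of index at most $i$, if there is one. The two are *matched* if that request has waited at most $d$.
- **(L3)** All queues are emptied at the end of each epoch.

A *placement* is any way of running these queues through an epoch, possibly with hindsight. Each request is rejected or joins a queue at or above its cell. Each offer removes at most one request, from a queue at or below its cell. Capacities are respected throughout.

**Lemma 1 (Pathwise optimality).** *On every input, the ladder rejects no more requests than any placement.*

We use two kinds of request stream. *Poisson requests* have the same law as the offers, and may depend on the offers arbitrarily. *Lattice requests* consist of one request of each rank $1/n,2/n,\dots,1$ at the start of every tick.

**Proposition 2 (Loss of the ladder).** *For Poisson or lattice requests, the long-run expected rates of unmatched requests and of unmatched offers are each at most $C\varrho^2/d$.*

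For the smallest admissible $\varrho$, this loss depends on the traffic $\nu$ only through its logarithm.

### 4.2. Display

When a donor of type $\theta$ arrives, draw a *nominal slate* $(R,\mathbf r)$ from $\mathcal D_\theta$. Each category $j\in R$ may *designate* a live project of need at most $r_j$. Let $A$ be the set of categories that do so.

By Assumption 1(a), we can show a random subset of the designated projects so that each $j\in A$ is picked with probability $\varphi_\theta(j\mid R,\mathbf r)$. If the donor picks a category, that is her *nominal choice*. If she leaves, declare her nominal choice to be $j\in R\setminus A$ with probability
$$
\frac{\varphi_\theta(j\mid R,\mathbf r)}{1-\sum_{k\in A}\varphi_\theta(k\mid R,\mathbf r)},
$$
and to be nothing otherwise. Whatever $A$ is, the nominal choice has law $\varphi_\theta(\cdot\mid R,\mathbf r)$.

### 4.3. The policy, end to end

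*Initialization.* Fix a feasible plan. Let $\nu_j$ be the total mass of $M_j$, and ignore categories with $\nu_j=0$. Give category $j$ a ladder with rate $\nu_j$, time limit $d_j=D_j/(2G_j)$, and the smallest admissible $\varrho$. A nominal need $r$ receives the rank
$$
\big(M_j((0,r))+V M_j(\{r\})\big)/\nu_j,
$$
where $V$ is a fresh uniform variable. If $r$ has law $M_j/\nu_j$, this rank is uniform.

*Online dynamics.* A request records a nominal need and carries at most one project.

- **(O1) Project arrival.** With probability $c_j(r)$, a project of goal $r$ creates a request of nominal need $r$ that carries it.
- **(O2) Donor arrival.** Draw the nominal slate. Each $j\in R$ finds the request to which an offer of nominal need $r_j$ would now be matched. If that request exists and carries a live project, the category designates it. Run Display.
- **(O3) Nominal outcome.** If the nominal choice is $j$, draw $r'$ from $P_{j,\theta}(r_j,\cdot)$. If a real project was picked, draw $r'$ conditionally on its observed new need, using the quantile coupling of Assumption 1(b). The true new need is then at most $r'$.
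- **(O4) Update.** If $r'=r_j$, leave the ladder unchanged. Otherwise submit the offer, with the rank used in (O2). Then, if $r'>0$, create with probability $c_j(r')$ a request of nominal need $r'$. It carries the project of the matched request, if there is one.

A request stays on the ladder even if its project expires or is funded early. This bookkeeping follows the virtual labels of Aminian and Niazadeh.

### 4.4. The guarantee

**Theorem 1 (Per-category success rate).** *Under Assumptions 1 and 2, the Ladder policy $\pi$ built on any feasible plan satisfies, for every $j$,*
$$
S_j^\pi\ \ge\ S_j-C\,\frac{G_j\log^{3/2}(2+\lambda_jD_j)}{D_j}.
$$

Any success-rate floor that the plan meets is therefore met by the policy, up to the same error. Applying the theorem to a plan within $\sum_jw_j/D_j$ of the supremum gives the competitive ratio.

**Corollary 1.** *Under Assumptions 1 and 2, some Ladder policy satisfies*
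$$
J(\pi)\ \ge\ \mathrm{OPT}-C\sum_j\frac{w_jG_j\log^{3/2}(2+\lambda_jD_j)}{D_j}.
$$
*If $\mathrm{OPT}>0$, the competitive ratio under the large-market scaling is $1-O(\log^{3/2}\kappa/\kappa)$.*

### 4.5. The upper bound

The next theorem shows that both factors in the loss are needed. Its instances have one category, and we write $\kappa=\lambda D$.

**Theorem 2 (No policy does better).** *There are absolute constants $c>0$ and $\kappa_0$ such that the following hold for all $\kappa\ge\kappa_0$.*

*(a) In Example 1, every online or clairvoyant policy satisfies*
$$
J(\pi)\le\Big(1-c\,\frac{\log^{3/2}\kappa}{\kappa}\Big)\mathrm{OPT}.
$$

*(b) For every integer $3\le G\le\sqrt\kappa$, there is an instance with $\mathrm{OPT}=\lambda$ that satisfies Assumptions 1 and 2 with parameter $G$, on which every online or clairvoyant policy satisfies*
$$
J(\pi)\le\Big(1-c\,\frac{G\log^{3/2}\kappa}{\kappa}\Big)\mathrm{OPT}.
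$$

The factor $G$ arises when gifts must come in a prescribed order, so that each gets only a share of the deadline. We now turn to a case in which order is irrelevant.

## 5. Known amounts

With known amounts, the platform can decide in advance which gifts a project should receive, and wait for all of them in parallel. Goals may now be unbounded and gifts arbitrarily small.

**Theorem 3 (Any number of gifts).** *Suppose an instance has known amounts and satisfies Assumption 1(a). For every feasible plan, there is an online policy $\pi$ such that, for every $j$,*
$$
S_j^\pi\ \ge\ S_j-C\,\frac{\log^{3/2}(2+\bar\mu D_j)}{D_j}.
$$

Example 1 has known amounts, so Theorem 2(a) shows that this bound is tight. The policy follows a schedule fixed in advance. We prove that the schedule exists, and make no claim about the time needed to compute it.

In *bin covering*, items arrive one at a time, and a bin is covered when its items sum to at least $1$. Let the sizes be independent draws from a known law on $(0,1]$. Let $\gamma>0$ be the asymptotic expected number of bins covered per item by the offline optimum.

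**Corollary 2 (Bounded-space bin covering).** *For every such law and every integer $K\ge1$, some randomized online algorithm keeps at most $K$ bins open, may close a bin uncovered, and covers in the long run at least*
$$
\gamma\Big(1-C\,\frac{\log^{3/2}(2+K/\gamma)}{K}\Big)
$$
*bins per item in expectation.*

## 6. Concluding remarks

For monotone donors, a platform can use arbitrarily detailed information about who gives what and still lose only polylogarithmically many projects per deadline, for a fixed ratio of goal to minimum gift. The worst-case power of the logarithm is exactly $3/2$, and foresight does not improve it.

We have not treated donors who react to a project's age, values that vary within a category, or sponsor capital. The original model also permits non-monotone dependence of gifts on the funding level, so neither model contains the other. One open question lies between Theorems 1 and 3: is the factor $G$ needed when budgets are random but do not depend on progress?

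## EC.1. Further related work

*Crowdfunding and dynamic matching.* The flow benchmark, the continuation probabilities and the use of exact selection rates come from Aminian and Niazadeh (2026). Song et al. (2022) personalize recommendations on DonorsChoose with a heuristic. Aouad and Sarıtaç (2022), Aveklouris et al. (2025) and He et al. (2026) study pairwise matching of impatient agents with finitely many types. Kanoria (2021) and Akbarpour et al. (2021) allow a continuum of locations and find logarithmic factors on the line. In their models a mismatch costs its distance, and supply has no deadline. Here an arbitrarily small shortfall forfeits the project.

*Packing and covering.* Up-right matching was introduced by Karp et al. (1984). Its deficiency was determined by Shor (1986), Leighton and Shor (1989), and Rhee and Talagrand (1988). Rhee and Talagrand (1993) use it to fit arriving items into a model packing, an idea we borrow in Theorem 3. Coffman and Shor (1993) prove an $\Omega(1/K)$ loss for stochastic packing with $K$ open bins. For stochastic covering, Csirik et al. (2001) treat discrete distributions, Ásgeirsson and Stein (2009) study bounded space, and Fischer and Röglin (2015) analyze a single open bin. Lu et al. (2026) charge for delay in online packing. We know of no earlier bound for general distributions comparable to Theorem 3 or Corollary 2.

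*Rounding.* The bands in the proof of Theorem 3 are a variant of the grouping of Karmarkar and Karp (1982). Our widths come from a fixed point rather than from item sizes, because in covering a tiny gift can be as valuable as a large one. Eisenbrand et al. (2013) and Hoberg and Rothvoss (2017) apply discrepancy theory to offline packing.

## EC.2. Deferred proofs

We use three published results.

**Fact 1 (Leighton and Shor 1989).** For every integer $n\ge2$, the following holds with probability at least $1-1/n$. A set of $n^2$ independent uniform points in $[0,n]^2$ can be perfectly matched to the grid $\{0,\dots,n-1\}\times\{1,\dots,n\}$, moving each point by at most $C\log^{3/4}n$ in each coordinate.

**Fact 2 (Shor 1986).** Take $N$ independent uniform points in a rectangle, with independent fair signs. A minus point may be matched to a plus point above it and to its right. For large $N$, a maximum matching leaves at least $c\sqrt N\log^{3/4}N$ points unmatched in expectation.

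**Fact 3 (Banaszczyk 2012).** Let $z_1,\dots,z_N\in\mathbb R^B$ have Euclidean norm at most $1$. There are signs $\epsilon_k$ such that $\|\sum_{k\le l}\epsilon_kz_k\|_\infty\le C\sqrt{\log(2BN)}$ for every $l$.

### EC.2.1. The benchmark and the Ladder policy

**Proof of Proposition 1.** Fix $T$. Count the pairs (donor type, slate shown) up to time $T$, take expectations, and divide by $T$. The resulting measure has type marginal $\mu$, so it defines a plan.

Choices and gifts are drawn after the slate is fixed. Hence $TF_j$ is the expected counting measure of category-$j$ gifts up to $T$, and $TS_j=\mathbb EN_j(T)$. Every gift at need $r$ is preceded by its own entry to need $r$, through an arrival or an earlier gift. Thus $M_j\le\Pi_j$, and $\sum_jw_j\mathbb EN_j(T)/T\le\mathrm{OPT}$. ∎

**Proof of Lemma 1.** This is a minimality argument of the kind used for reflection maps (Harrison and Reiman 1981). Say that a rejected request joins queue $m$, and that an unused offer draws from queue $0$. For $0\le l<m$, boundary $l$ lies between queues $l$ and $l+1$.

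A request of cell $i$ that joins queue $k$ *crosses* boundaries $i,\dots,k-1$. An offer of cell $i$ that draws from queue $k$ crosses boundaries $k,\dots,i-1$. Let $h_l$ count the crossings of boundary $l$ so far. For $1\le l<m$, the length of queue $l$ is
$$
Q_l=\#\{\text{requests of cell }l\}-\#\{\text{offers of cell }l\}+h_{l-1}-h_l.
$$
Let $h,Q$ refer to the ladder and $h',Q'$ to a placement. We show that $h\le h'$ after every event. Since $h'$ never decreases, a first violation can occur only at a boundary that the ladder has just crossed.

Suppose the event is a request, and let $l$ be the lowest violated boundary. The request passed queue $l$, so $Q_l=6\varrho^2$. From $h'_{l-1}\ge h_{l-1}$ and $h'_l<h_l$ we get $Q'_l>6\varrho^2$, which is impossible.

Suppose the event is an offer, and let $l$ be the highest violated boundary. The offer passed queue $l+1$, so $Q_{l+1}=0$. From $h'_l<h_l$ and $h'_{l+1}\ge h_{l+1}$ we get $Q'_{l+1}<0$, which is also impossible.

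The number of rejections is $h_{m-1}$ plus the number of requests of cell $m$. The claim follows. ∎

**Proof of Proposition 2.** If $m<2$, then $\nu<48\varrho^2/d$ and there is nothing to prove. Otherwise consider one epoch. Measure time in ticks and multiply ranks by $n$. The offers then form a Poisson process of unit intensity on $[0,n]^2$. We bound three losses.

*Rejections.* View a Poisson stream as the first $N\sim\mathrm{Poisson}(n^2)$ terms of an infinite sequence of uniform points. Apply Fact 1 to the first $n^2$ terms. At most $|N-n^2|$ of these are fictitious, and $\mathbb E|N-n^2|\le n$. Lattice requests already lie on the grid. Since $n\le\nu d$ and $C_0$ is large, both streams are matched to the grid within distance $\varrho$ with probability at least $1-2/n$. This uses only their marginal laws.

On this event, pair the request matched to $(s,k)$ with the offer matched to $(s+3\varrho,k+3\varrho)$, whenever both exist and are real. Place the request in queue $\lceil k/\varrho\rceil+1$ until that offer arrives. Reject all other requests. This is a placement:

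- The request arrives by time $s+\varrho$, and the offer no earlier than $s+2\varrho$.
- The request has rank at most $k+\varrho$, and the offer has rank at least $k+2\varrho$. So the chosen queue lies between their cells.
- A queue receives requests from at most $\varrho$ values of $k$. A request present at time $t$ has $t-4\varrho\le s\le t+\varrho$. So the queue holds at most $\varrho(5\varrho+1)\le6\varrho^2$ requests.

There are at least $n^2-6\varrho n$ such pairs of grid points. By Lemma 1, the ladder accepts at least $n^2-6\varrho n-4n$ requests in expectation.

*Leftovers.* At most $6\varrho^2m=6\varrho n$ requests remain at the end of the epoch.

*Late removals.* Cut the epoch into blocks of $12\varrho$ ticks. The number of offers of a given cell in a complete block is Poisson with mean $12\varrho^2$. It is below $6\varrho^2$ with probability at most $e^{-3\varrho^2/2}\le n^{-3}$. So with probability at least $1-1/n$, each of the cells $1,\dots,m-1$ has at least $6\varrho^2$ offers in every complete block.

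While queue $i$ is nonempty, each offer of cell $i$ removes its head. On the event above, no request therefore waits through a complete block. Every removal then occurs within $24\varrho$ ticks, which is at most $d$ in the original units. Off this event, late removals are bounded by the number $N$ of offers. Their expected number is thus at most $n^2/n+\mathbb E|N-n^2|\le2n$.

Altogether, an epoch has at least $n^2-18\varrho n$ matches in expectation, against $n^2$ offers and $n^2$ requests. It lasts $n^2/\nu$. Both loss rates are therefore at most $18\nu/m\le864\varrho^2/d$. ∎

**Proof of Theorem 1.** Fix a category and drop its index.

*Step 1: the policy is well defined and the ladder's input is Poisson.* We argue by induction over arrivals. A project's true need is at most the nominal need of its request. This holds on arrival, and it is preserved by (O3) and by the fact that true needs never rise.

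Request ranks are uniform, as shown next, so almost surely none lies on a cell boundary. The request found in (O2) thus has strictly lower rank than the prospective offer. Its nominal need is then at most $r_j$, as Display and (O3) require.

Given the past, the arrival times and the donor's type, her nominal slate has law $\mathcal D_\theta$. Her nominal choice has law $\varphi_\theta$, and her nominal outcome has law $P_\theta$. None of these laws depends on the platform's state, so the nominal data are independent marks of the donor process. The offers therefore form a Poisson process with need intensity $M$. The requests form a Poisson process with need intensity $c\,\Pi=M$. Both have uniform ranks.

By Assumption 2, each gift lowers the ceiling of the need by at least one. Feasibility then gives
$$
\nu\le\int(\lceil r\rceil-\lceil r'\rceil)\,dF\le\int\lceil r\rceil\,d\alpha\le G\lambda,
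$$
so $\nu d\le\lambda D$. Let $U(T)$ count the unmatched offers up to time $T$. Proposition 2 yields
$$
\limsup_{T\to\infty}\frac{\mathbb EU(T)}T\le C\,\frac{G\log^{3/2}(2+\lambda D)}D.\tag{1}
$$

*Step 2: nominal needs are seldom raised by much.* The *setback* of a match is the offer's nominal need minus the request's. For $z\in[0,G]$, count the matches up to $T$ whose request has need at most $z$ and whose offer has need above $z$. This count equals the number of matched requests of need at most $z$, minus the number of matched offers of need at most $z$. It is therefore at most
$$
\#\{\text{requests of need}\le z\}-\#\{\text{offers of need}\le z\}+U(T).
$$
The first two terms have equal expectations. Integrating over $z$, the expected total setback is at most $G\,\mathbb EU(T)$.

*Step 3: counting funded projects.* Link each request to the offer matched with it, and each offer to the request it creates. This forms disjoint chains. Each chain starts with a project arrival or with an unmatched offer.

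In expectation, $ST$ chains end by time $T$ with nominal outcome zero. At most $U(T)$ of them start with an unmatched offer. By Step 2, the expected number with total setback above $G$ is at most $\mathbb EU(T)$.

Consider any remaining chain, and let it have $k$ matches. It starts from a need of at most $G$, and setbacks add at most $G$. Each of its first $k-1$ nominal gifts is at least $1$ and leaves a positive need. Hence $k-1<2G$, and the chain lasts at most $2Gd=D$. Its project's true need never exceeds the nominal need, so the project is funded in time. Thus $\mathbb EN(T)\ge ST-2\,\mathbb EU(T)$, and (1) completes the proof. ∎

### EC.2.2. The impossibility result

**Lemma EC.1.** *Take two independent Poisson processes of unit intensity on $[0,T]\times[0,1]$. Let $\mathcal M$ be any random matching of points $(s,x)$ of the first to points $(t,y)$ of the second, with $s\le t$ and $x\le y$. Suppose $\mathbb E\sum_{\mathcal M}(t-s)\le KT$, where $K$ exceeds an absolute constant. Then*
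$$
\mathbb E|\mathcal M|\le T\Big(1-c\,\frac{\log^{3/2}K}K\Big)+4K.
$$

*Proof.* Consider a time block of large length $n$. Conditioning on its number of points and applying Fact 2, a maximum matching inside the block has expected size at most $n-c_1\sqrt n\log^{3/4}n$. Take $n=4K^2/(c_1^2\log^{3/2}K)$. For large $K$ we have $n\ge K$, so this expected size is at most $n-2K$.

Cut time into blocks of length $n$ with an independent uniform offset. At least $T/n-2$ blocks are complete. A pair is split by a cut with probability at most $(t-s)/n$. Hence
$$
\mathbb E|\mathcal M|\le T-2K(T/n-2)+KT/n=T-KT/n+4K.\qquad∎
$$

**Proof of Theorem 2.** Choose the time unit so that $\lambda=1$ and $D=\kappa$.

*(a)* Call a donor *small* if her amount is $(3-x)/2$, and *large* if it is $(3+y)/2$, with $x,y\in(0,1]$. The two kinds form independent Poisson processes of unit intensity. Let $P$ count the projects funded by time $T$ with exactly one small and one large gift. Each such pair has $x\le y$, and its two donors arrive within $\kappa$ of each other.

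Shift the large donors later by $\kappa$, and extend both processes to $[0,T+\kappa]$. Lemma EC.1 with $K=2\kappa$ gives
$$
\limsup_{T\to\infty}\mathbb EP/T\le1-c\log^{3/2}\kappa/\kappa.
$$

Every other funded project uses two large gifts or at least three gifts. Give small donors weight $2/5$ and large donors weight $3/5$. A project counted in $P$ uses weight $1$, and any other funded project uses weight at least $6/5$. The expected total weight is $T$. Therefore $\mathbb EN(T)\le\frac56T+\frac16\mathbb EP$, which proves (a).

*(b)* Example 1 satisfies Assumptions 1 and 2 for every $G\ge3$, so (a) covers $3\le G<6$. Let $G\ge6$ and $k=\lfloor G/3\rfloor$. Every project has value $1$ and goal $3k$, and
$$
\mathcal R=\{0,3,\dots,3k\}\cup\bigcup_{s=1}^{k-1}[3s+1,3s+2].
$$
For each $s\in\{1,\dots,k\}$, donors of *stage* $s$ arrive at rate $1$ with independent uniform marks $x,y\in[0,1]$. They always pick the project shown. Such a donor acts as follows:

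- She *advances* a need in $[3s,3s+1+y]$ to $3s-2+x$, or to $0$ if $s=1$.
- She *trims* a need in $[3s-2,3s-1]$ to $3s-3$.
- She leaves every other need unchanged.

This map is nondecreasing on $\mathcal R$, and every gift is at least $1$. So both assumptions hold. Showing each donor the need $3s+1+y$, or $3k$ if $s=k$, is a feasible plan that funds every project. Thus $\mathrm{OPT}=1$.

Fix a policy and $T$. A funded project is advanced once by each stage $k,k-1,\dots,1$, in this order and within time $\kappa$. For $s<k$, pair its advancing donors of stages $s+1$ and $s$. For some $s$, the expected total delay of these pairs, over the projects funded by $T$, is at most $KT$ with $K=\kappa/(k-1)$.

In such a pair, the first donor's mark $x$ is at most the second donor's mark $y$, unless the project was trimmed in between. A trim uses a further donor of stage $s+1$. If $A$ donors of that stage arrive by $T$, at most $A-N(T)$ pairs are exceptions. Lemma EC.1, applied to the other pairs, gives
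$$
2\,\mathbb EN(T)-T\le T\big(1-c\log^{3/2}K/K\big)+4K.
$$
Since $K\ge\sqrt\kappa$ and $k-1\ge G/8$, part (b) follows. ∎

### EC.2.3. Known amounts

**Proof of Theorem 3.** Choices do not depend on needs, so Display works with any designated live projects. It gives each category a Poisson stream of nominal donors with the plan's intensity. We may therefore treat one category and drop its index.

Let $L=\log(3+\bar\mu D)$ and $\varrho=\lceil C_0L^{3/4}\rceil$. Choose the time unit so that $D=4H+6$, where $H$ is the absolute integer constant of Step 5. This does not change $L$. We must lose $O(L^{3/2})$ projects per unit time, so we may assume $S\ge96\varrho^2$.

*Step 1: configurations.* Start a Markov chain from the measure $\alpha$. At need $r>0$, stop with probability $1-c(r)$. Otherwise draw a donor type and a new need from the plan's gifts at $r$. Let $Q$ be the resulting kernel on needs.

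The chain's match measure is the least solution of $X=c(\alpha+XQ)$ on positive needs, and $M$ is also a solution. Their difference is a finite nonnegative measure $\Delta$ with $\Delta=c\,(\Delta Q)$. Since $Q$ strictly lowers the need, integrating $\arctan r$ shows that $\Delta=0$. So the chain reproduces the plan, and its paths are almost surely finite.

Keep the successful paths. They give a measure $\mathcal X$ of mass $S$ on *configurations*. A configuration is a goal together with finitely many *slots*, whose donor amounts sum to at least the goal. Let $\nu$ be the total rate of slots, so $S\le\nu\le\bar\mu\le e^L$. Thin the arriving projects and nominal donors independently, so that their intensities are exactly those used by $\mathcal X$.

Give each amount a *position* in $[0,\nu]$ by its quantile, largest amounts first, breaking ties at random. Slot positions then have Lebesgue intensity, and so do donor positions. Give goals positions in $[0,S]$ in the same way, smallest goals first. Replacing a gift or a project by one of smaller position preserves success.

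*Step 2: vouchers.* Run two ladders with lattice requests, time limit $d=1$, and the $\varrho$ above. The offers are the retained donors in the first ladder and the retained projects in the second. Smaller positions have higher ranks. Call the lattice requests *vouchers*.

In the donor ladder, number the $n$ lattice ranks from the top and call them *rows*. Each row issues evenly spaced vouchers at rate $q=\nu/n\in[24\varrho,48\varrho]$. A voucher of row $i$ either *fails*, or is matched within one time unit to a donor of position at most $(i-1)q$. The same holds for projects, with a row rate $q'\in[24\varrho,48\varrho]$. By Proposition 2, vouchers fail at total rate $O(L^{3/2})$. Our assumption on $S$ gives $4q\le\nu$.

*Step 3: cancelling configurations.* Call a configuration *extreme* if it has a slot of position at most $4q$. Let $\Sigma$ be the set of nondecreasing $1$-Lipschitz functions on $[0,\nu]$ that equal the identity on $[0,4q]$. It is convex and compact in the uniform norm. For $\sigma\in\Sigma$ and a non-extreme configuration $\chi$, put
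$$
W_\chi(\sigma)=\sum_{\text{slot positions }v\text{ of }\chi}\frac1{\sigma(v)},\qquad
\psi_\chi(\sigma)=\min\big\{1,\ (2\sqrt L\,W_\chi(\sigma)-1)_+\big\}.
$$
For extreme $\chi$, put $\psi_\chi=1$. Define
$$
(\Phi\sigma)(v)=\int\psi_\chi(\sigma)\,\#\{\text{slots of }\chi\text{ of position}\le v\}\,\mathcal X(d\chi).
$$
Slot positions have Lebesgue intensity, so $\Phi$ maps $\Sigma$ into itself. It is continuous by dominated convergence. By Schauder's theorem it has a fixed point $\sigma$.

Cancel the fraction $\psi_\chi(\sigma)$ of each configuration. Then $\sigma(v)$ is exactly the rate of cancelled slots of position at most $v$. Extreme configurations have mass at most $4q$. Any other configuration with $\psi_\chi>0$ has $W_\chi>1/(2\sqrt L)$. The cancelled mass is therefore at most
$$
4q+2\sqrt L\int_{\text{non-extreme}}\psi_\chi W_\chi\,d\mathcal X
\ \le\ 4q+2\sqrt L\int_{4q}^{\nu}\frac{d\sigma}{\sigma}
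\ \le\ 4q+2L^{3/2}.\tag{2}
$$
Every surviving configuration has $W_\chi\le1/\sqrt L$.

*Step 4: bands.* Extend $\sigma$ as a constant beyond $\nu$, and let $p(v)=v-\sigma(v)/2$. The slope of $p$ lies in $[1/2,1]$. Set $v_0=4q$. While $v_l<\nu$, define $s_l$ and $v_{l+1}$ by
$$
s_l=q\Big\lfloor\frac{\sigma(v_l)}{2q}\Big\rfloor,\qquad p(v_{l+1})=p(v_l)+s_l.
$$
Then $\sigma(v_l)/4\le s_l\le\sigma(v_l)/2$. Since $p(v_0)=2q$, every $p(v_l)$ is a multiple of $q$.

*Band* $l$ consists of the positions $(v_l,v_{l+1}]$. It owns the rows $i$ with $p(v_l)<iq\le p(v_{l+1})$, whose total voucher rate is $s_l$. Three properties hold.

- Its vouchers are good enough for all its slots, because $p(v_{l+1})\le v_l$.
- Its surviving slots have rate $(v_{l+1}-v_l)-(\sigma(v_{l+1})-\sigma(v_l))\le s_l$.
- Throughout the band, $\sigma\le\sigma(v_l)+2s_l\le6s_l$.

Treat each row $i$ of the project ladder as one more band, of rate $s_l=q'$, covering the goal positions $((i-1)q',iq']$. Count the goal of a configuration as a slot in its band. The first two properties hold for these bands too.

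Let $n_{\chi,l}$ be the number of slots of $\chi$ in band $l$, and put $z_\chi=(n_{\chi,l}/s_l)_l$. For surviving $\chi$,
$$
\|z_\chi\|_2\le\|z_\chi\|_1\le6W_\chi+1/q'\le7/\sqrt L.\tag{3}
$$
The number $B$ of bands is at most $2\nu$.

*Step 5: an even schedule.* By (3), the vectors $z_\chi$ take finitely many values. By Carathéodory's theorem, we can replace the surviving measure by at most $B$ surviving configurations, with rates $x_\chi$, that give the same slot rate in every band. Their total rate is unchanged, since each configuration has one goal.

Let $T=\lceil\nu\rceil$. List these configurations once for each period $t=1,\dots,T$, each with coefficient $x_\chi$. We round the coefficients by the method of Lovász et al. (1986). First truncate them to multiples of $2^{-a}$, with $2^a\ge BT$. Then, for $i=a,\dots,1$, apply Fact 3 to the terms whose coefficient is an odd multiple of $2^{-i}$. Move each such coefficient by $\pm2^{-i}$, according to its sign.

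This yields nonnegative integers $y_{\chi,t}$. The errors of the successive rounds form a geometric series. By (3), for every $t\le T$,
$$
\Big\|\sum_{t'\le t}\sum_\chi(y_{\chi,t'}-x_\chi)z_\chi\Big\|_\infty
\le\frac7{\sqrt L}\Big(1+C\sqrt{\log(2B^2T)}\Big)\le H.\tag{4}
$$
Here $H$ is an absolute constant, because $\log(2B^2T)=O(L)$.

*Step 6: running the schedule.* At time $t$, start $y_{\chi,t}$ copies of $\chi$. Release each copy's goal slot at time $t$, and its gift slots at time $t+2H+3$. In each band, a newly issued voucher goes to the oldest released slot that has none.

By (4), the periods $t_1,\dots,t_2$ release at most $s_l(t_2-t_1+1+2H)$ slots of band $l$. Any time interval of length $u$ contains at least $s_l(u-1)$ vouchers of that band. Comparing the two counts from the start of a busy period shows that every slot gets a voucher within time $2H+2$ of its release.

A copy is assigned the project matched to its goal voucher. When a donor arrives, draw her thinning coin and her position before Display. If she is retained, find the voucher to which she would be matched. Designate the project of the copy holding that voucher, if there is one and it is live. Submit a retained donor as an offer if her nominal choice is this category.

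Suppose none of a copy's vouchers fails. Its project arrives during $[t,t+2H+3]$, and its donors arrive during $[t+2H+3,t+4H+6]$. The goal is no larger than in $\chi$, and the amounts are no smaller. So the project is funded within age $D$.

Repeat the schedule every $T+D$ time units, which lets the slots of one cycle clear before the next begins. Applying (4) to the project bands, each cycle starts at least $T\sum_\chi x_\chi-HS$ copies. Since $T\ge S$, copies start at rate at least $\sum_\chi x_\chi-O(1)$. By (2), this is $S-O(L^{3/2})$. Each failed voucher spoils at most one copy, so Step 2 completes the proof. ∎

**Proof of Corollary 2.** Choose a number of items for which the offline optimum covers $S$ bins per item in expectation, with $S\ge\gamma(1-1/(2K))$. Its covered bins define a configuration measure of mass $S$, whose slot measure is dominated by the size law.

Give the items artificial Poisson arrival times of rate $1$. Simulate empty bins, as projects of goal $1$, at rate $S$, and set $D=K/(3S)$. Apply the preceding proof to this configuration measure, closing each bin at age $D$. An unused item can go into any open bin without harm. If no bin is open, it goes into a bin that is closed at once.

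In the time unit of that proof, each open bin holds a goal voucher issued within the last $D+1$ units. There are at most $S(D+2)\le3SD=K$ such vouchers. The loss relative to $S$ is $O(\log^{3/2}(2+K/S)/K)$, and $S\ge\gamma/2$. ∎
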